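# The $N^k$ Law of On-line Learning when a Student Observes a Moving Perceptron on Independent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron that learns an unlearnable rule on-line keeps moving. We determine how long a student must watch it in order to learn the rule itself. The moving teacher uses perceptron learning at a constant rate on $N$-dimensional Gaussian inputs, and the true teacher has a fixed number of hidden units. The student has unlimited computing power, but sees only the moving teacher's binary outputs on inputs independent of the training inputs. Let $k$ be the lowest odd degree in the Hermite expansion of the true teacher. We prove that $N^{k+o(1)}$ examples are necessary and sufficient to find a hidden direction. For $k\ge3$ the moving teacher stays at chance level. For any two such rules and any polynomial number of examples, we determine up to a factor $N^{o(1)}$ when they can be distinguished: odd degree $j$ has weight $N^{1-j}$ per example. In particular, the nonmonotonic perceptron at its critical threshold takes $N^{3+o(1)}$ examples, and the parity machine with an odd number $p$ of hidden units takes $N^{p+o(1)}$.

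**Keywords:** on-line learning, moving teacher, true teacher, unlearnable case, information exponent, weak-to-strong generalization

## 1. Introduction

In on-line learning a machine adjusts its weights after each example and then discards that example [1]. If the machine cannot represent the rule behind the examples, the adjustments need not die out. Inoue, Nishimori and Kabashima [2] analyzed a simple perceptron trained by a nonmonotonic one with threshold $a$. Their direction cosine settles at a constant, which vanishes at $a=\sqrt{2\ln2}$. At that threshold the learner does no better than guessing.

Miyoshi and Okada [3] let such a learner act as a moving teacher for a new student. In their linear model the student can be better than the moving teacher. Urakami, Miyoshi and Okada [4] treated the nonmonotonic true teacher. They found that a slow perceptron student comes close to the true teacher for a while and then falls back. Hirama and Hukushima [5] found that a Hebbian student keeps the true direction. Students that surpass their teachers are now studied under the name of weak-to-strong generalization [6–8].

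The students in [3–5] gain by averaging the positions of the moving teacher. This average carries only the linear part of the rule. Does the motion also reveal the part that the moving teacher cannot represent, and how long must one watch it?

In this paper we answer these questions for the perceptron moving teacher of [4], with Gaussian inputs and a true teacher that has a fixed number of hidden units. We allow every possible student. Unlike [3–5], we give the student inputs independent of those on which the moving teacher trains. Thus the student can learn only through the motion of the weights.

Let $k$ be the lowest odd Hermite degree of the true teacher. We show that finding a hidden direction takes $N^{k+o(1)}$ examples. For rules $d,d'$ with no linear part we prove more. If $d_j$ denotes the component of degree $j$, put

$$D(d,d')^2=\sum_{j\ \mathrm{odd}}N^{1-j}\,\|d_j-d'_j\|^2. \tag{1}$$

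Within polynomially many steps, the time needed to distinguish $d$ from $d'$ is $D(d,d')^{-2}$, up to a factor $N^{o(1)}$.

The number $k$ is the information exponent [9,10] of the odd part of the rule. When true labels are available, the information exponent governs particular gradient algorithms, and other algorithms can avoid it [11]. Here it limits every student, whatever its computing power. The closest mechanism we know is that of Wei, Damian and Lee [12], who recover a hidden direction by averaging a Langevin trajectory that stays near the equator. Their learner has the training data and the weights. Our student has neither, and must use higher moments instead of the average.

The proofs use several established tools: Poisson equations for time averages [13], medians of independent or conditionally accurate estimates, Lindeberg replacement [14], Cramér's exponential tilting, and a composition argument of the kind used in differential privacy [15]. The main new step reduces the $N$-dimensional process, including its discontinuous update rule, to a noisy game of bounded dimension.

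## 2. Model

All inputs are standard Gaussian vectors in $\mathbb R^N$. The true teacher gives an output $\pm1$ with conditional mean

$$d(x)=\sigma(Ax).$$

Here $A$ is a $p\times N$ matrix with orthonormal rows, $p$ is fixed, and $\sigma:\mathbb R^p\to[-1,1]$ is measurable. We write $d_j$ and $\sigma_j$ for the Hermite components of degree $j$. The Gaussian $L^2$ norm of a function, and the Euclidean norm of a tensor, are written $\|\cdot\|$. Let $\mathcal C_p$ be the class of all such rules with $d_1=0$.

Let $z^m$ be the $m$th training input multiplied by its true output. The $z^m$ are independent with density

$$\varphi(z)\bigl(1+d^{\rm o}(z)\bigr),\qquad d^{\rm o}(z)=\tfrac12\bigl(d(z)-d(-z)\bigr),$$

where $\varphi$ is the standard Gaussian density. The moving teacher uses perceptron learning:

$$B^{m+1}=B^m+\Theta(-B^m\cdot z^m)\,z^m,\qquad B^0\sim\mathcal N(0,N\eta_B^{-2}I). \tag{2}$$

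Here $\Theta$ is the step function and $\eta_B>0$ is fixed. This is the moving teacher of [4] with learning rate $\eta_B$, after rescaling.

The student receives

$$\bigl(x^m,\ s^m\bigr),\qquad s^m=\operatorname{sgn}(B^m\cdot x^m),\qquad 0\le m<T,$$

where the $x^m$ are fresh inputs. A student is any function of these data, possibly randomized. We denote the law of the data by $\mathbb P_d$.

Fix an integer $K\ge3$, and put $Q=2K+2$ and $L=\lceil(\ln N)^2\rceil$. Unless stated otherwise, $T\le N^K$. A quantity is *negligible* if it is $O(N^{-r})$ for every $r$. The notation $\tilde O$ hides a fixed power of $L$. Constants $c,C>0$ may depend on fixed parameters, and all estimates in Section 3 are uniform over $\mathcal C_p$. We write $\hat B=B/|B|$, write $\Phi$ for the normal distribution function, and set

$$h=N^{-1/2},\qquad r_0=\sqrt{\pi/8},\qquad \kappa=2/\pi .$$

## 3. Theory

### 3.1 Generalization error of the moving teacher

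The generalization error of $B$ is $\epsilon_g(B)=\Pr(B\cdot z\le0)$. The function $z\,d^{\rm o}(z)\varphi(z)$ is even, so any half-space through the origin carries half of its integral. Hence, for every rule,

$$\mathbb E[B^{m+1}-B^m\mid B^m]=\tfrac12\mathbb E[d(x)x]-\frac{\hat B^m}{\sqrt{2\pi}}. \tag{3}$$

For $d\in\mathcal C_p$ the first term vanishes. Comparing $B$ with its projection on $\ker A$ also gives

$$\epsilon_g(B)=\tfrac12+O(|A\hat B|). \tag{4}$$

**Lemma 1.** *Let $d\in\mathcal C_p$, let $c_0N\le|B^0|\le C_0N$, and let $a$ be a fixed unit vector. Outside an event of negligible probability, the following hold for all $m\le 2N^K$.*

1. *$cN\le|B^m|\le CN$.*
2. *$|a\cdot B^m|\le e^{-cm/N}|a\cdot B^0|+C\sqrt{NL}$.*
3. *If $m\ge2NL$, then $|B^m|=r_0N+\tilde O(\sqrt N)$.*

*Proof.* Put $r=|B|$ and $v=\hat B\cdot z$. By (3), $\mathbb E[v\Theta(-v)]=-1/\sqrt{2\pi}$. Since $\mathbb Ev^2=1$, the Cauchy–Schwarz inequality gives $\epsilon_g\ge1/(2\pi)$.

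An update changes $r$ to $\sqrt{r^2+2rv+|z|^2}$. While $r$ is of order $N$, its increments are therefore uniformly subexponential, with conditional mean

$$-\frac1{\sqrt{2\pi}}+\frac{N\epsilon_g(B)}{2r}+O(h). \tag{5}$$

This is at least $c$ when $r/N$ is a small constant, and at most $-c$ when $r\ge2N$. By Bernstein's inequality, crossing an interval of length $cN$ against this drift has negligible probability. This proves part 1.

For the other parts we use an elementary bound. Suppose that $u_{m+1}=(1-\lambda_m)u_m+e_m$ with $c/N\le\lambda_m\le1$. Suppose also that every sum of at most $N$ consecutive $e_m$ has modulus at most $\Gamma$. Summation by parts on windows of length $N$ gives

$$|u_m|\le e^{-cm/N}|u_0|+C\Gamma. \tag{6}$$

By (3), this applies to $u_m=a\cdot B^m$ with $\lambda_m=1/(\sqrt{2\pi}|B^m|)$. The $e_m$ are subgaussian martingale differences, so we may take $\Gamma=\sqrt{NL}$. This proves part 2.

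Apply part 2 to the rows of $A$. After $NL$ steps, (4) gives $\epsilon_g=\frac12+\tilde O(h)$. Then (5) equals $-(r-r_0N)/(\sqrt{2\pi}\,r)+\tilde O(h)$, and (6) proves part 3. ∎

With the initial condition (2), the moving teacher thus has error $\frac12+\tilde O(h)$ at all times $m\le N^K$, outside an event of negligible probability.

### 3.2 Equations for the order parameters

We divide time into *epochs*. In an epoch the student waits $2NL$ steps, sets $J=0$, and then uses Hebbian learning with weight decay,

$$J^{m+1}=(1-\kappa/N)J^m+s^mx^m,$$

for $T_0$ steps, where $N^{3/2}\le T_0\le N^K$. We write $\overline f$ for the average of $f$ over these $T_0$ steps, and put $h_0=\sqrt{N/T_0}$. The start of an epoch is *admissible* if $|B|$ lies in the range that Lemma 1(1) gives for the initial condition (2).

Fix a unit vector $a$. Let $W$ be a subspace of dimension $q\le2p+1$ that contains $a$ and the rows of $A$. Let $\Pi$ be the projection on $W$, and let the subscript $\perp$ denote projection on $W^\perp$. The order parameters are

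$$\omega=(U,X,Y),\qquad U=h^3\bigl(|B|^2-r_0^2N^2\bigr),\qquad X=h\,\Pi B,\qquad Y=h\,a\cdot J .$$

They form a Markov chain, with transition operator $\mathcal K_d$. We have

$$\mathbb E[sx\mid B]=\sqrt{2/\pi}\,\hat B. \tag{7}$$

Lemma 1 and (6) therefore show that $|\omega|=\tilde O(1)$ throughout the $T_0$ steps, outside an event of negligible probability.

Put $\zeta=\Pi z$ and $u=h\zeta$, and let

$$\varrho=|B_\perp|/N=(r_0^2+hU-h^2|X|^2)^{1/2}.$$

Let $v$ be the component of $z$ along $B_\perp$, and write $|z_\perp|^2=v^2+\chi$. Then $v$ is standard normal, $\chi$ is chi-squared with $N-q-1$ degrees of freedom, and $\zeta,v,\chi$ are independent. An update occurs when $X\cdot u+\varrho v\le0$, and it acts by

$$X\mapsto X+u,\qquad U\mapsto U+h\bigl(2X\cdot u+2\varrho v+|u|^2+h^2v^2+h^2\chi\bigr).$$

Independently of this, $Y\mapsto(1-\kappa h^2)Y+h\,s\,a\cdot x$.

For a polynomial $f$, let $\Psi_f(\omega,h,u)$ be the mean of $f$ after one step, given $\omega$ and $u$. The moments of $h^2\chi$ are polynomials in $h^2$. Those of $s\,a\cdot x$ are polynomials in $a\cdot\hat B=h\,a\cdot X/(r_0^2+hU)^{1/2}$. Consequently $\Psi_f$ is a polynomial in

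$$\omega,\quad h,\quad u,\quad \varrho^{\pm1},\quad (r_0^2+hU)^{-1/2},\quad \Phi(-X\cdot u/\varrho),\quad \varphi(X\cdot u/\varrho).$$

It does not depend on $d$. Where $\varrho\ge r_0/2$, its derivatives grow at most polynomially. Its Taylor coefficients $\Psi_{ij}f$, of order $i$ in $h$ and $j$ in $u$ at $(0,0)$, are polynomials in $\omega$. We will use the special case

$$\Psi_f(\omega,0,u)=f(\omega)+\Phi(-X\cdot u/r_0)\bigl[f(U,X+u,Y)-f(\omega)\bigr]. \tag{8}$$

Taylor's theorem gives, for $|\omega|=\tilde O(1)$,

$$N(\mathcal K_d-1)f=\sum_{1\le i+j\le Q}h^{i+j-2}\bigl\langle\mathbb E\zeta^{\otimes j},\Psi_{ij}f\bigr\rangle+\tilde O(h^{Q-1}). \tag{9}$$

The terms with $i+j=1$ vanish, because $\mathbb E\zeta=0$ and $\mathbb E[(2r_0v+1)\Theta(-v)]=0$. Hence the sum has the form $\sum_{i=0}^{Q-2}h^i\mathcal L_if$, where each $\mathcal L_i$ maps polynomials to polynomials. Since $\mathbb E\zeta\zeta^{\mathsf T}=I$,

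$$\mathcal L_0=-\kappa X\cdot\nabla_X+\tfrac14\Delta_X+\kappa(2a\cdot X-Y)\partial_Y+\tfrac12\partial_Y^2-\kappa U\partial_U+c_U\partial_U^2,$$

with $c_U=\frac12\mathbb E[(2r_0v+1)^2\Theta(-v)]$.

This operator generates a stable linear diffusion. Its stationary law is centered Gaussian, and we denote the mean under it by $\mathbb E_0$. The covariances that we need are

$$\mathbb E_0XX^{\mathsf T}=r_0^2I,\qquad \mathbb E_0XY=r_0^2a,\qquad \mathbb E_0Y^2=\pi/2. \tag{10}$$

For every polynomial $f$, the equation $\mathcal L_0g=\mathbb E_0f-f$ has the polynomial solution

$$g=\int_0^\infty e^{t\mathcal L_0}(f-\mathbb E_0f)\,dt. \tag{11}$$

For odd $\ell$ with $3\le\ell\le Q$, let $F_\ell(Y)$ be the monic Hermite polynomial of degree $\ell$ for the variance $\pi/2$.

**Lemma 2.** *There are numbers $\mu_\ell(d,a)$ such that, from any admissible start, with probability $1-o(1)$,*

$$\overline{F_\ell}=\mu_\ell(d,a)+\tilde O(h_0).$$

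*Moreover, any given polynomial $f(\omega)$ of bounded degree and coefficients satisfies $\overline f=\mathbb E_0f+\tilde O(h+h_0)$ with probability $1-o(1)$.*

*Proof.* For a polynomial $g$, the sum of $(\mathcal K_d-1)g$ along the epoch is a boundary term plus a martingale. Stop the martingale when $\omega$ leaves its region of size $\tilde O(1)$. Its increments then have variance $\tilde O(h^2)$. Chebyshev's inequality gives, with probability $1-o(1)$,

$$\overline{N(\mathcal K_d-1)g}=\tilde O(h_0). \tag{12}$$

Taking $g$ from (11) proves the second assertion.

For the first, use (11) to solve successively

$$\mathcal L_0g_0=-F_\ell,\qquad \mathcal L_0g_i=\mu^{(i)}-\sum_{i'=1}^i\mathcal L_{i'}g_{i-i'}\quad(1\le i\le Q-2).$$

Each constant $\mu^{(i)}$ is chosen to make the right side have stationary mean zero. With $g=\sum h^ig_i$ and $\mu_\ell=\sum h^i\mu^{(i)}$, we obtain

$$N(\mathcal K_d-1)g=\mu_\ell-F_\ell+\tilde O(h^{Q-1}). \tag{13}$$

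Now apply (12). ∎

Different choices of $W$ change $\mu_\ell$ by at most $\tilde O(h_0)$, since the resulting numbers approximate the same statistic. We fix one choice for each $(d,a)$.

### 3.3 Dependence on the true teacher

Let $\mathcal M$ be a $1/(2Q)$-net of the unit sphere with at most $e^{CN}$ points.

**Lemma 3.** *For all $d,d'\in\mathcal C_p$,*

$$\max_{\ell,\ a\in\mathcal M}|\mu_\ell(d',a)-\mu_\ell(d,a)|\ge c\sqrt N\,D(d,d')-\tilde O(h_0).$$

*Proof.* Let $W$ contain $a$ and the hidden weight vectors of both rules. Let $M_j$ be the difference of $\mathbb E\zeta^{\otimes j}$ under $d'$ and under $d$. It vanishes for $j=1$ and for even $j$.

For odd $j$, let $H_j$ be the mean of $(d'-d)(x)$ times the Hermite tensor of order $j$. Thus $\|H_j\|=\sqrt{j!}\,\|d'_j-d_j\|$. The tensor $M_j-H_j$ is a bounded linear function of the $H_i$ with $i\le j-2$. Put

$$\Delta=\sum_{j\le Q,\ j\text{ odd}}h^{j-2}\|H_j\|.$$

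Then $\Delta\ge c\sqrt N D(d,d')-O(h^{Q-1})$.

Take $g$ from (13) for the rule $d$, and run the process under $d'$. Equations (12) and (13) give

$$\overline{F_\ell}=\mu_\ell(d,a)+\overline{N(\mathcal K_{d'}-\mathcal K_d)g}+\tilde O(h_0).$$

Expand the middle term by (9). The terms that contain an extra factor $h$ contribute $\tilde O(h\Delta)$. The remaining time averages are evaluated by Lemma 2. Therefore

$$\mu_\ell(d',a)-\mu_\ell(d,a)=\sum_{j\le Q,\ j\text{ odd}}h^{j-2}\bigl\langle H_j,\mathbb E_0\Psi_{0j}g_0\bigr\rangle+o(1)\Delta+\tilde O(h_0). \tag{14}$$

We compute these coefficients. For the limiting diffusion, the conditional mean of $Y_t$ is

$$m_t=e^{-\kappa t}Y+\alpha_t\,a\cdot X,\qquad \alpha_t=2\kappa t\,e^{-\kappa t}.$$

By (10), $\mathbb E_0[m_tX]=r_0^2\beta_ta$ with $\beta_t=(1+2\kappa t)e^{-\kappa t}$.

The generating function of the Hermite polynomials is $\exp(\lambda Y-\lambda^2\pi/4)$. The semigroup maps it to $\exp(\lambda m_t-\frac12\lambda^2\mathbb E_0m_t^2)$. Insert the latter in (8) and take the Gaussian mean. The contribution of the second term of (8) is

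$$\bigl(e^{\lambda\alpha_ta\cdot u}-1\bigr)\,\Phi\!\left(-\frac{\lambda r_0\beta_t\,a\cdot u}{\sqrt{1+|u|^2}}\right).$$

By (11), it follows that $\mathbb E_0[\Psi_{g_0}(\omega,0,u)-g_0]=(a\cdot u)^\ell c_\ell(|u|^2)$, where

$$c_\ell(w)=\sum_{i=0}^{\ell-1}\binom\ell i\frac{(-r_0)^i\,\Phi^{(i)}(0)}{(1+w)^{i/2}}\int_0^\infty\alpha_t^{\ell-i}\beta_t^i\,dt .$$

We claim that $c_\ell(0)\ne0$. For $\ell=3$,

$$\kappa c_3(0)=\frac12\cdot\frac{16}{27}-\frac34\cdot\frac{24}{27}=-\frac{10}{27}.$$

In general, $\kappa$ times each integral is a positive rational number. The factor $r_0^i\Phi^{(i)}(0)$ equals $1/2$ for $i=0$ and vanishes for the other even $i$. For odd $i$ it is a nonzero rational multiple of $\pi^{(i-1)/2}$. Hence $\kappa c_\ell(0)$ is a rational polynomial in $\pi$ of degree exactly $(\ell-3)/2$. Since $\pi$ is transcendental, the claim follows.

Write $c_\ell(w)=\sum_ic_{\ell,i}w^i$. The main term of (14) is the value at $(a,\dots,a)$ of the symmetric tensor

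$$\sum_{i:\ \ell+2i\le Q}c_{\ell,i}\,h^{\ell+2i-2}\operatorname{tr}^iH_{\ell+2i},$$

where $\operatorname{tr}$ contracts one pair of indices. These tensors do not depend on $a$, and they live on a space of dimension at most $2p$. They arise from the $h^{j-2}H_j$ by a triangular linear map with nonzero diagonal. So one of them defines a homogeneous polynomial whose maximum on the unit sphere is at least $c\Delta$.

On the unit ball, the Lipschitz constant of a homogeneous polynomial is at most its degree times its maximum. It therefore attains half of that maximum on $\mathcal M$. ∎

### 3.4 Reduction to a game of bounded dimension

We now bound what any student can learn. Put $\tau=1/L$ and $\rho=\sqrt{1-\tau^2}$. At each step draw an independent standard Gaussian vector $\tilde z$, and set

$$y=\rho z+\tau\tilde z,\qquad w=\tau z-\rho\tilde z,\qquad\text{so that}\quad z=\rho y+\tau w.$$

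Call a step *safe* if $B\cdot y\le-N$. The *auxiliary teacher* always updates at safe steps and follows (2) at the other steps. Let $\tilde{\mathbb P}_d$ be the law of the student's data for this teacher. It depends only on $d$.

The two teachers can first disagree only at a step with $|B\cdot\tilde z|\ge NL$. By Lemma 1, $\mathbb P_d$ and $\tilde{\mathbb P}_d$ therefore differ negligibly in total variation.

Fix $d,d'\in\mathcal C_p$. Let $W$ now be the span of their hidden weight vectors, of dimension $q\le2p$, and put $b^m=\Pi B^m$. The variables $\zeta_m=\Pi z^m$ have density $\nu$ under $d$ and $\nu'$ under $d'$. Both densities are at most $2\varphi$, with mean zero and identity covariance. As before, $M_j$ is the difference of their $j$th moments.

Consider the following **game**, with noise level $S=N/L^3$. At step $m$ a player sees

$$o_m=(b^m,\ b^m\cdot\zeta_m)+S\times(\text{a fresh standard Gaussian vector in }\mathbb R^{q+1}).$$

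The player then chooses $\gamma_m\in\{0,1\}$, and $b^{m+1}=b^m+\gamma_m\zeta_m$. The player knows $b^0$ and must choose $\gamma_m=1$ at least once in any $L+1$ consecutive steps.

**Lemma 4.** *There is a randomized player, the same under $d$ and $d'$, that generates the student's data for the auxiliary teacher. The player may give up, which has negligible probability. Until it does, the joint law of these data and the $b^m$ is exactly that of the auxiliary process.*

*Proof.* **Public and secret variables.** The vectors $y_\perp^m$ and $w_\perp^m$ are independent standard Gaussians, independent of $\zeta_m$ and $\Pi\tilde z^m$. Safety does not depend on $w^m_\perp$. At safe steps we may therefore replace $w_\perp^m$ in the update by an independent copy $g^m$.

Call $b^0$ and all the $x^m,y_\perp^m,w_\perp^m,\Pi\tilde z^m$ *public*. Their law does not depend on the rule. Call $B_\perp^0$ and the $g^m$ *secret*.

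At each step take the three *readings*

$$B^m\cdot x^m,\qquad B^m\cdot y^m,\qquad B^m\cdot w^m .$$

They determine $s^m$, whether the step is safe, and whether an update occurs. A reading $i$ taken at step $m=m(i)$ has the form

$$\lambda_i\cdot(b^m,\ b^m\cdot\zeta_m)+(\text{known term})+q_i\cdot\Bigl(B_\perp^0+\tau\sum_{j<m,\ j\text{ safe}}g^j\Bigr). \tag{15}$$

The known term is a function of the public variables and earlier readings. The $\lambda_i$ and $q_i$ are public, and the $q_i$ are independent standard Gaussians in $W^\perp$.

**Giving up.** The player draws the public variables. It gives up at once unless both of the following hold:

- All $|\lambda_i|\le L$.
- The matrix of the $q_i$ from any window of at most $N/100$ consecutive steps has least singular value at least $\sqrt N/2$.

Failure is negligible. For the second condition, an $n_1\times n_2$ Gaussian matrix has least singular value at least $\sqrt{n_1}-\sqrt{n_2}-t$ with probability at least $1-e^{-t^2/2}$ [16].

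The player also gives up after $L$ consecutive unsafe steps. In the auxiliary process this is negligible too: while the bounds of Lemma 1 hold, each step is safe with conditional probability at least $c$. After giving up, the player always chooses $\gamma_m=1$.

**The secret noise is large in every direction.** The last terms in (15) are linear functionals of the secret Gaussians. Let $G$ be their Gram matrix up to the present step. It is determined by the public variables and the readings of earlier steps. We claim that, unless the player has given up,

$$G\succeq cN^2L^{-3}I. \tag{16}$$

For coefficients $t=(t_i)$, put $V_m=\sum_{m(i)\ge m}t_iq_i$. Then

$$t^{\mathsf T}Gt=N\eta_B^{-2}|V_0|^2+\tau^2\sum_{j\text{ safe}}|V_{j+1}|^2 .$$

Cut time into intervals of length $\lfloor N/300\rfloor$, and add one interval before time zero. Declare the steps of this extra interval safe, and likewise all steps from the present one onward. The former have $V_{j+1}=V_0$, and the latter have $V_{j+1}=0$. So this at most doubles the right side.

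Every interval now contains at least $cN/L$ safe steps. For an interval $I$, form $cN/L$ disjoint pairs of safe steps $(j,j')$, with $j$ in the preceding interval and $j'$ in the following one. Each pair satisfies

$$2|V_{j+1}|^2+2|V_{j'+1}|^2\ge|V_{j+1}-V_{j'+1}|^2\ge\frac N4\sum_{m(i)\in I}t_i^2 .$$

Sum over pairs and intervals. Each safe step is used at most twice, and (16) follows.

**Simulation.** The player replaces the first term of (15) by $\lambda_i\cdot o_m$. This introduces noise whose covariance $G_0$ is block diagonal, with norm at most $3S^2L^2=3N^2L^{-4}$. By (16), $G-G_0$ is positive definite.

The player replaces the last term of (15) by its own Gaussian noise, formed with the Cholesky factor of $G-G_0$. This can be done step by step, because new readings only add rows to that factor. It chooses $\gamma_m$ as the simulated readings prescribe.

Condition on the public variables and all the $\zeta_m$. In both constructions, a reading is the same function of earlier readings plus a linear functional of a Gaussian vector. The functionals are chosen from earlier readings and have Gram matrix $G$ in both cases. The conditional law of the next reading is Gaussian and is determined by $G$ and the earlier values. By induction, the two laws agree. ∎

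### 3.5 Information in one block of the game

Fix $0<\theta<1/2$ and put $n=\lfloor N^{1-\theta}\rfloor$.

**Lemma 5.** *Consider any deterministic player, starting from $|b^0|\le L\sqrt N$. Let $P$ and $P'$ be the densities of $(o_0,\dots,o_{n-1},\,b^n-b^0)$ under $\nu$ and $\nu'$. Then*

$$\int\bigl(|P-P'|-\varepsilon P'\bigr)_+\le N^{-Q},\qquad \varepsilon=\tilde O(n)\Bigl(\sum_{j=3}^Qn^{-j/2}\|M_j\|+n^{-(Q+1)/2}\Bigr),$$

*where $\varepsilon$ does not depend on the player or on $b^0$.*

*Proof.* **Step 1: a polynomial likelihood.** Define

$$v_m=\sum_{i<m}\gamma_i\zeta_i,\qquad \xi_m=\frac{o_m-(b^0,0)}S,\qquad e_m=\frac{\bigl(v_m,\ (b^0+v_m)\cdot\zeta_m\bigr)}S .$$

Let $R$ be the reference law under which the $\xi_m$ are independent standard Gaussians, independent of the $\zeta_m$. The choices $\gamma_m$ are functions of $\xi$. The actual law has density $e^\Lambda$ with respect to $R$, where

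$$\Lambda=\sum_m\xi_m\cdot e_m-\tfrac12V,\qquad V=\sum_m|e_m|^2 .$$

Under $R$ and given $\xi$, the vectors $v_m/\sqrt n$ are uniformly subgaussian. Hence $\Lambda=\tilde O(N^{-\theta/2})$ in every fixed $L^r(R)$.

The event $Z=\{\max_m|\zeta_m|\le L\}$ fails with the same negligible probability under both laws. On $Z$,

$$V\le o(1)\Bigl(1+n^{-2}\sum_m|v_m|^2\Bigr).$$

Jensen's inequality gives $\mathbb E_R[e^{6V}1_Z]\le C$. The exponential martingale $\exp(4\sum\xi_m\cdot e_m-8V)$ has mean one, so the Cauchy–Schwarz inequality gives $\mathbb E_R[e^{2\Lambda}1_Z]\le C$.

Two facts follow. First, events negligible under $R$ are negligible under the actual law. Second, for a large enough constant $I$, the polynomial $F=\sum_{i\le I}\Lambda^i/i!$ satisfies

$$\mathbb E_R|e^\Lambda-F|\le N^{-Q-1}.$$

Both facts hold for $\nu$ and for $\nu'$.

Let $P_F(\xi,v)$ be the density at $v$ of the signed measure $\mathbb E_\zeta[F\,1\{v_n\in\cdot\}]$, and define $P'_F$ in the same way. Relative to Gaussian measure in $\xi$ and Lebesgue measure in $v$, they are within $N^{-Q-1}$ of $P$ and $P'$ in $L^1$. It thus suffices to prove $|P_F-P'_F|\le\varepsilon P'_F$ on the set

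$$|\xi_m|\le L,\qquad \Bigl|\sum_{m>i}\xi_m\Bigr|\le L\sqrt n\quad\text{for all }m,i,\qquad |v|\le L\sqrt n, \tag{17}$$

whose complement has negligible probability.

**Step 2: tilting.** Fix $(\xi,v)$ satisfying (17). This fixes $\gamma$, and $n_1=\sum\gamma_m\ge n/(2L)$. Put $\beta=v/n_1=\tilde O(n^{-1/2})$, and let

$$\Gamma=(2\pi n_1)^{-q/2}e^{-n_1|\beta|^2/2}.$$

Fourier inversion gives

$$P_F=(2\pi)^{-q}\int_{\mathbb R^q} e^{-w\cdot v}\,\mathbb E_\zeta\bigl[Fe^{w\cdot v_n}\bigr]\,dt,\qquad w=\beta+\mathrm it. \tag{18}$$

Consider any product law in which each $\zeta_m$ has density $\nu$ or $\nu'$, and tilt it by $e^{\beta\cdot v_n}$. Since $n|\beta|^3=o(1)$, the normalizing constant is $(1+o(1))e^{n_1|\beta|^2/2}$. After tilting, the variables are independent, with means $\tilde O(n^{-1/2})$ and bounded moments.

For coefficients $c_m$ that depend on earlier $\zeta$'s, Burkholder's inequality gives

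$$\Bigl\|\sum c_m\cdot\zeta_m\Bigr\|_{L^r}=\tilde O(\sqrt n)\max_m\|c_m\|_{L^r}.$$

The estimates in the rest of this step hold in every fixed $L^r$ of a tilted law. We have $v_m=\tilde O(\sqrt n)$ and $e_m=\tilde O(N^{-1/2})$. Writing $\xi_m=(\xi_m',\xi_m'')$, we have

$$S\sum_m\xi_m\cdot e_m=\sum_i\gamma_i\zeta_i\cdot\sum_{m>i}\xi'_m+\sum_m\xi''_m(b^0+v_m)\cdot\zeta_m. \tag{19}$$

By (17), it follows that $\Lambda=\tilde O(N^{-\theta/2})$.

Now single out $u=\zeta_j$. Each $e_m$ is affine in $u$. Its slope is zero for $m<j$, is $\tilde O(N^{-1/2})$ for $m=j$, and is $\tilde O(N^{-1})$ for $m>j$. The coefficient of $u$ in (19) is

$$\gamma_j\sum_{m>j}(\xi'_m+\xi''_m\zeta_m)+\xi''_j(b^0+v_j)=\tilde O(\sqrt N).$$

Consequently

$$\Lambda=\Lambda_0+\Lambda_1(u)+\Lambda_2(u), \tag{20}$$

where $\Lambda_i$ is homogeneous of degree $i$ in $u$, with coefficients $\tilde O(n^{-i/2})$ that depend on the other variables.

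**Step 3: high frequencies.** Put $t_0=L^2/\sqrt n$. The tilted density of an updating variable is at most $3\varphi(\zeta-\beta)$. Its characteristic function $\psi$ therefore satisfies

$$|\psi(t)|\le e^{-c\min(|t|^2,1)},\qquad \int|\psi|^2\le C.$$

The second bound is Plancherel's identity. For the first, write $1-|\psi|^2=\mathbb E[1-\cos t\cdot(\zeta-\tilde\zeta)]$ with an independent copy $\tilde\zeta$. The density bound shows that the argument of the cosine has distance at least $c\min(|t|,1)$ from $2\pi\mathbb Z$ with probability at least $1/2$.

The polynomial $F$ has degree at most $4I$ in the $\zeta$'s, and its coefficients have absolute sum at most $N^C$. Each monomial leaves at least $n_1-4I$ updating variables untouched. So $|t|>t_0$ contributes at most $N^Ce^{-cn_1t_0^2}\Gamma$ to (18). This is a negligible multiple of $\Gamma$.

**Step 4: low frequencies.** For $|t|\le t_0$ we have $w=\tilde O(n^{-1/2})$. Replace $\nu$ by $\nu'$ one variable at a time.

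By (20), for $r\le Q+1$, the $r$th derivative in $u$ of $Fe^{\gamma_jw\cdot u}$ is bounded by $n^{-r/2}(1+|u|)^{2I}e^{|u|}$ times a random factor whose tilted mean is $\tilde O(1)$. Expand to order $Q$ in $u$. One replacement changes $\mathbb E_\zeta[Fe^{w\cdot v_n}]$ by at most

$$\tilde O(1)\Bigl(\sum_{r=3}^Qn^{-r/2}\|M_r\|+n^{-(Q+1)/2}\Bigr)e^{n_1|\beta|^2/2}.$$

There are $n$ replacements, and the ball $|t|\le t_0$ has volume $\tilde O(n_1^{-q/2})$. Together with Step 3, this gives $|P_F-P'_F|\le\varepsilon\Gamma/2$.

Finally, $P'_F=(1+o(1))\Gamma$. Indeed, replacing $F$ by $1$ in (18) costs $\tilde O(N^{-\theta/2})\Gamma$ by Steps 2 and 3. Replacing $\nu'$ by $\varphi$ then costs $\tilde O(n^{-1/2})\Gamma$ by Steps 3 and 4, because their first two moments agree. What remains is the Gaussian density $\Gamma$. ∎

## 4. Results and discussion

The first two theorems show that (1) is the distance seen by the student.

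**Theorem 1.** *Fix $p,K,\eta_B$. There is a constant $C$ such that the following hold for $T\le N^K$, uniformly over $\mathcal C_p$.*

*(a) A student that knows neither $\sigma$ nor $A$ can output $\hat d\in\mathcal C_p$ such that, with probability $1-o(1)$,*

$$D(\hat d,d)^2\le(\ln N)^CN/T .$$

*In particular, $\|\hat d_j-d_j\|^2\le(\ln N)^CN^j/T$ for every odd $j$.*

*(b) If $T\,D(d,d')^2\ge(\ln N)^C$, then the total variation distance between $\mathbb P_d$ and $\mathbb P_{d'}$ tends to one.*

*Proof.* We always have $D^2\le4N^{-2}$ on $\mathcal C_p$. In (b) this forces $T\ge N^2$. Use a single epoch, and the statistic $\overline{F_\ell}$ for the pair $(\ell,a)$ given by Lemma 3. By Lemma 2 it distinguishes the two rules.

In (a) we may assume $T\ge N^3$. Use $C_1N$ epochs with $T_0$ of order $T/N$. By Lemma 1, all of them start admissibly with probability $1-o(1)$.

Fix $(\ell,a)$. Given the past and an admissible start, an epoch estimates $\mu_\ell(d,a)$ within $\tilde O(h_0)$ with probability at least $0.9$. By Azuma's inequality, the probability that half of the epochs start admissibly and fail is at most $e^{-cC_1N}$. For large $C_1$, the medians over epochs are therefore accurate for all $\ell$ and all $a\in\mathcal M$ simultaneously.

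Let $\hat d$ be any rule in $\mathcal C_p$ whose numbers $\mu_\ell(\hat d,a)$ match these medians to that accuracy. The true rule is one candidate. Lemma 3 gives $\sqrt N D(\hat d,d)=\tilde O(h_0)=\tilde O(N/\sqrt T)$. ∎

**Theorem 2.** *Fix $p,K,\eta_B$ and $0<\delta<1$. Uniformly over $d,d'\in\mathcal C_p$, $N\le T\le N^K$ and events $\mathcal A$,*

$$\mathbb P_d(\mathcal A)\le\tilde{\mathbb P}_{d'}(\mathcal A)+\Bigl[\bigl(e^{N^\delta TD(d,d')^2}-1\bigr)\,\tilde{\mathbb P}_{d'}(\mathcal A)\Bigr]^{1/2}+o(1). \tag{21}$$

*In particular, if $T\,D(d,d')^2\le N^{-2\delta}$, then the total variation distance between $\mathbb P_d$ and $\mathbb P_{d'}$ tends to zero.*

*Proof.* Use the player of Lemma 4, and condition on $b^0$ and its randomness. Divide the game into at most $2T/n$ blocks, with $\theta=\delta/(2Q)$. Record the observations and the value of $b$ at the end of each block. Given the earlier records, Lemma 5 applies to each block that starts with $|b|\le L\sqrt N$.

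For such a block put $P^\circ=\min(P,(1+\varepsilon)P')$. For any other block put $P^\circ=0$. In the first case $\int P^\circ\ge1-N^{-Q}$. Also, since $\varepsilon<1$,

$$\frac{(P^\circ-P')^2}{P'}\le\varepsilon^2P'+3\bigl(|P-P'|-\varepsilon P'\bigr)_+ .$$

In both cases, therefore, $\int(P^\circ)^2/P'\le1+\varepsilon^2+3N^{-Q}$.

The product of the kernels $P^\circ$ is a measure dominated by the law of the game under $d$. After averaging over the variables on which we conditioned, its mass is $1-o(1)$, by Lemmas 1 and 4. Let $\Xi$ be its density with respect to the law under $d'$. Multiplying the bounds for the blocks gives

$$\ln\mathbb E_{d'}\Xi^2\le\tilde O\Bigl(T\sum_{j=3}^Qn^{1-j}\|M_j\|^2\Bigr)+o(1)\le\tfrac12N^\delta TD(d,d')^2+o(1).$$

The last step uses $n^{1-j}\le CN^{\delta/2}N^{1-j}$ and the relation between $M_j$ and $H_j$ in the proof of Lemma 3. As $\mathbb E_{d'}\Xi=1-o(1)$, we obtain

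$$\mathbb E_{d'}(\Xi-1)^2\le e^{N^\delta TD(d,d')^2}-1+o(1).$$

Consider the event that the player does not give up and that its data lie in $\mathcal A$. Under $d$ its probability is $\mathbb P_d(\mathcal A)+o(1)$. Under $d'$ it is at most $\tilde{\mathbb P}_{d'}(\mathcal A)$. The Cauchy–Schwarz inequality now proves (21). The last assertion follows because $\tilde{\mathbb P}_{d'}$ is negligibly far from $\mathbb P_{d'}$. ∎

We turn to the learning times. Let $V_k\subset\mathbb R^p$ be the span of all gradients $\nabla\sigma_j(y)$ with $y\in\mathbb R^p$ and $j\le k$ odd. It consists of the hidden directions that appear up to degree $k$.

**Theorem 3.** *Fix $\sigma$, $\eta_B$ and $0<\delta<1$, and draw $A$ uniformly at random. All conclusions hold in probability as $N\to\infty$.*

*(a) Suppose $\sigma_1\ne0$. If $T/N\to\infty$, the direction of the Hebbian sum $\sum s^mx^m$ approaches that of $\mathbb E[d(x)x]$. If $T=o(N)$, every student's unit vector $J$ satisfies $|AJ|\to0$.*

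*(b) Suppose $\sigma_1=0$, and let $k\ge3$ be odd. If $T\ge N^k(\ln N)^C$, some student recovers the projection on $A^{\mathsf T}V_k$ with error $o(1)$. If $T\le N^{k-\delta}$, every student's unit vector has vanishing projection on $A^{\mathsf T}(V_{k-2}^\perp)$.*

*(c) Suppose that $\sigma$ is odd, takes values $\pm1$, and has lowest degree $k\ge3$. If $T\le N^{k-\delta}$, every student has generalization error at least $\frac12-o(1)$. For any fixed odd $l\ge k$, if $T\ge N^l(\ln N)^C$, some student has error at most $\sum_{j>l}\|\sigma_j\|^2+o(1)$.*

*In particular, if $k$ is the lowest odd degree of $\sigma$, then $N^{k+o(1)}$ examples are necessary and sufficient to find a hidden direction.*

*Proof.* (a) By (3) and (7),

$$s^mx^m+2(B^{m+1}-B^m)-\mathbb E[d(x)x]$$

is a martingale difference with second moment $O(N)$. An update increases $|B|^2$ by at most $|z|^2$, so $\mathbb E|B^T|^2\le CN^2+NT$. Hence, for every $T$,

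$$\mathbb E\Bigl|\frac1T\sum_{m<T}s^mx^m-\mathbb E[d(x)x]\Bigr|^2\le C\Bigl(\frac NT+\frac{N^2}{T^2}\Bigr).$$

This is a telescoping argument of the kind used for herding [17].

For the converse, fix the student's inputs and randomness. At most $2^T$ outputs $J$ are then possible. For any $\epsilon>0$, each has $|AJ|\ge\epsilon$ with probability at most $e^{-cN}$. A union bound finishes the proof.

(b) The matrix $\sum_{j\le k,\ j\text{ odd}}\mathbb E[\nabla d_j\nabla d_j^{\mathsf T}]$ has range $A^{\mathsf T}V_k$, and its nonzero eigenvalues do not depend on $N$. For large $C$, Theorem 1 estimates it within $(\ln N)^{-2}$. Keep the eigenvectors of the estimate whose eigenvalues exceed $1/\ln N$.

For the converse we may take $T=\lfloor N^{k-\delta}\rfloor$. Let $\sigma'$ be the conditional mean of $\sigma$ given the projection of its argument on $V_{k-2}$, and put $d'(x)=\sigma'(Ax)$. The odd components of $d$ and $d'$ agree below degree $k$, so $D(d,d')^2\le4N^{1-k}$. Apply (21) with $\delta/2$. Its exponent is $o(N)$.

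Under $\tilde{\mathbb P}_{d'}$, the data depend on $A^{\mathsf T}$ only through its restriction to $V_{k-2}$. Given that restriction, $A^{\mathsf T}(V_{k-2}^\perp)$ is a uniformly random subspace of the orthogonal complement, of dimension at most $p$. So the student's projection on it exceeds $\epsilon$ with probability at most $e^{-cN}$. Average (21) over $A$, using Jensen's inequality.

(c) For the upper bound, predict with the sign of $f=\sum_{j\le l,\ j\text{ odd}}\hat d_j$. Its error is at most $\|f-d\|^2$.

For the lower bound, repeat the preceding argument with $d'=0$. Write $d_A(x)=\sigma(Ax)$. It remains to show that a fixed predictor $f$ with $\|f\|\le1$ has $\mathbb E[fd_A]\ge\epsilon$ with probability at most $e^{-cN}$ over $A$.

The Hermite expansion gives $|\mathbb E[d_Ad_{A'}]|\le\|AA'^{\mathsf T}\|_{\rm op}$. Suppose that $r$ matrices satisfy $\mathbb E[fd_A]\ge\epsilon$ and have pairwise overlaps $\|AA'^{\mathsf T}\|_{\rm op}<\epsilon^2/2$. The Cauchy–Schwarz inequality gives $r^2\epsilon^2\le r+r^2\epsilon^2/2$, so $r\le2/\epsilon^2$. Hence every such $A$ has overlap at least $\epsilon^2/2$ with one of boundedly many fixed matrices. This event has probability at most $e^{-cN}$. ∎

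If $\sigma$ has no odd component, then $z$ is standard Gaussian and the data are independent of $A$ for every $T$.

**The nonmonotonic perceptron.** The true teacher of [4] has $\sigma(y)=\operatorname{sgn}((y-a)y(y+a))$, where $a$ now denotes its threshold. It satisfies

$$\mathbb E[\sigma(y)y]=\sqrt{2/\pi}\,\bigl(2e^{-a^2/2}-1\bigr).$$

For $a\ne\sqrt{2\ln2}$, a student who knows $a$ reaches vanishing error as soon as $T/N\to\infty$. At $a=\sqrt{2\ln2}$ the linear component vanishes, and

$$\mathbb E[\sigma(y)(y^3-3y)]=\sqrt{2/\pi}\,a^2\ne0.$$

Every student then remains at error $1/2$ for $N^{3-\delta}$ steps. After $N^3(\ln N)^C$ steps, Theorem 1 gives $d_3$, and hence $A$ with its sign. The student's error then tends to zero, while that of the moving teacher is still $1/2+o(1)$.

**The parity machine.** Let $\sigma(y)=\prod_{i=1}^p\operatorname{sgn}y_i$ with odd $p\ge3$. Its lowest component is a positive multiple of $\prod y_i$, so $d=\operatorname{sgn}d_p$. Predicting with $\operatorname{sgn}\hat d_p$ shows that the best attainable error falls from $1/2$ to zero at $T=N^{p+o(1)}$.

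Both families have VC dimension $O(N)$. Thus $O(N)$ true labels would suffice for any fixed accuracy, and the exponent $k$ is the cost of learning through the moving teacher.

The exponent can be read from (14). Degree $j$ changes the statistics of a window of $N$ steps by about $N^{1-j/2}$. One bit about it therefore takes $N^{j-2}$ windows, and a direction in $\mathbb R^N$ takes about $N$ bits. Theorem 3(b) shows that directions already found do not shorten the wait for those of higher degree.

Three limits of the results should be noted. First, the lower bounds for $k\ge3$ use the independence of the student's inputs from the training inputs. They do not cover the shared inputs of [4]. Second, the student of Theorem 1 searches an exponentially large net, so the theorem counts examples and not computing time. Third, for rules with a nonzero linear part we determine the time needed to find the first direction, but not the times needed for the remaining ones.

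## 5. Conclusion

We have analyzed what a student can learn from the outputs of a moving perceptron on independent Gaussian inputs, when the true teacher has a fixed number of hidden units. Finding a hidden direction takes $N^{k+o(1)}$ examples, where $k$ is the lowest odd Hermite degree of the rule. If the rule has no linear part, the moving teacher stays at chance level throughout any polynomial time. Its fluctuations nevertheless transmit every odd component of the rule, with degree $j$ weighted by $N^{1-j}$. Within polynomial time, no student can improve on these weights by a power of $N$.
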